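# From CVaR to Exact Ground States: Perturbed Sampling on Symmetric Random Problems with Gaussian or Dense ±1 Couplings

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational quantum algorithms for combinatorial optimization are trained on the mean of the sampled energies, or on their Conditional Value-at-Risk (CVaR), but they are judged by the probability of sampling an optimum. A nearly optimal CVaR does not prevent this probability from being zero. We prove that a small random perturbation of the input closes this gap on the exponential scale. The result applies to random problems that have a transitive symmetry, satisfy a counting condition, and have Gaussian or dense ±1 couplings.

Suppose that the CVaR of an algorithm at level $\alpha$ is, on average, within $\varepsilon n$ of the ground-state energy. Then, on all but an exponentially small fraction of instances, the symmetrized and perturbed algorithm returns each ground state with probability at least $\alpha\exp(-Cn\,\varepsilon^{1/6}\log(1/\varepsilon))$. The algorithm is otherwise arbitrary, and the power $1/6$ is optimal for this procedure in this generality.

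It follows that exact optimization and arbitrarily accurate approximation of these problems have the same running-time exponent, both classically and quantumly. Combined with a recent theorem on the energy of QAOA, the result also shows that for every $\delta>0$, a constant-depth QAOA circuit with fixed angles and perturbed couplings samples the exact Sherrington–Kirkpatrick ground state with probability at least $e^{-\delta n}$ on typical instances.

## 1 Introduction

Combinatorial optimization is among the main proposed applications of the Variational Quantum Eigensolver (VQE) [2] and the Quantum Approximate Optimization Algorithm (QAOA) [3]. Their performance is measured in two ways. The first is an average of the sampled energies, which can be estimated from few measurements and is the subject of most theoretical results. The second is the probability of sampling an optimal solution. It determines the time to solution, but on large instances it is usually too small to measure.

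Barkoutsos, Nannicini, Robert, Tavernelli and Woerner [1] pointed out that these measures can disagree completely, since a state of very low energy may be orthogonal to the ground state. They proposed to train on $\mathrm{CVaR}_\alpha$, the mean of the best $\alpha$-fraction of the outcomes. They noted that ground-state probability $\alpha$ makes $\mathrm{CVaR}_\alpha$ optimal, and their experiments suggest that improving the CVaR raises the ground-state probability. They also argued that QAOA at fixed small depth has too few parameters to put much weight on an optimum.

The implication needed in practice goes from a *nearly* optimal CVaR to the probability of an *exact* optimum. For an unmodified algorithm it is false, just as it is for the mean. In this paper we show that it becomes true, up to a small exponential factor, if the couplings are slightly randomized before each run. We prove this for symmetric random problems that satisfy a counting condition and have Gaussian or dense ±1 couplings. Examples are the Sherrington–Kirkpatrick (SK) and $k$-spin models, Gaussian spin glasses on any bounded-degree graph, and maximum bisection and Max-3-SAT on dense random instances. The algorithm may be classical or quantum, noisy, and trained in any way.

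To our knowledge, no implication of this kind was known at a fixed error per variable.

- Barron et al. [9] use the CVaR of noisy samples to bound noiseless expectation values. This compares two energy averages.
- Ground-state probabilities of QAOA have been studied by model-specific calculations and numerics [10, 11].
- The classical route from approximate to exact optimization makes the error smaller than the gap between the two best solutions [12]. This requires an error per variable that vanishes polynomially in $n$. For SK it is beyond the accuracy of even the recent fully polynomial approximation scheme [8, Sec. 3.4].

At fixed accuracy the SK model has exponentially many nearly orthogonal near-optimal states [13], so a good sample need not be close to the optimum. Our theorem says that, after perturbation, an algorithm cannot avoid any of these states.

Sections 2 and 3 describe the problems and the algorithms that we consider. Section 4 introduces perturbed sampling and states the main theorem, which is proved in Section 5. Section 6 examines its hypotheses and its rate. Section 7 applies it to QAOA, and Section 8 concludes. Technical proofs are in the appendices.

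## 2 Random optimization problems

The cost of a binary optimization problem is linear in its coefficients. We therefore represent a solution by the vector $x\in\mathbb R^N$ of the weighted terms of the cost, and write

$$H_J(x)=\langle J,x\rangle,\qquad E_0(J)=\min_{x\in\mathcal X}H_J(x),$$

where $\mathcal X\subset\mathbb R^N$ is finite. In the SK model, for example, $x=(z_iz_j/\sqrt n)_{i<j}$ with $z\in\{\pm1\}^n$. Bitstrings with the same vector, here $z$ and $-z$, count as one solution.

The couplings $J_1,\dots,J_N$ are independent. They are either all standard Gaussian or all uniform on $\{\pm1\}$. We denote their joint law by $\mathsf P$ and call $(\mathcal X,\mathsf P)$ an *ensemble*.

The ensemble is **symmetric** if a group $\Gamma$ of signed permutation matrices acts transitively on $\mathcal X$. Every $g\in\Gamma$ preserves $\mathsf P$ and satisfies $H_{gJ}(gx)=H_J(x)$. For spin glasses, $\Gamma$ consists of the usual gauge transformations [22].

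The ensemble is **$\kappa$-regular of size $n$**, where $\kappa\ge1$, if for all $x\in\mathcal X$ and $t\ge0$,

$$\|x\|^2\le\kappa n,\qquad \log\sum_{x'\in\mathcal X}e^{-t\|x-x'\|^2}\le\kappa n\,e^{-t/\kappa}.\tag{1}$$

The second inequality limits the number of solutions close to a given one. It holds, for example, if solutions can be labeled by distinct $n$-bit strings so that $\kappa\|x-x'\|^2$ is at least their Hamming distance. At $t=0$ it gives $\log|\mathcal X|\le\kappa n$.

For ±1 couplings we also need the individual terms to be small. Put $b_e=\max_x|x_e|$ and

$$\zeta=\sum_{e=1}^N b_e^4\quad\text{for ±1 couplings},\qquad \zeta=0\quad\text{for Gaussian couplings}.$$

A sequence of ±1 ensembles is **dense** if $\zeta=o(n)$.

**Proposition 2.1.** *With the normalizations of Appendix A, the following ensembles on $n$ binary variables are symmetric and $\kappa$-regular, with $\kappa$ independent of $n$. Those with ±1 couplings are dense.*

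1. *Gaussian spin glasses on any hypergraph with $O(n)$ hyperedges.*
2. *The SK model and the complete $k$-spin models, for fixed $k\ge2$, with Gaussian or ±1 couplings.*
3. *Quadratic binary optimization with Gaussian coefficients and a budget constraint.*
4. *Maximum bisection of the random graph $G(n,1/2)$.*
5. *Max-3-SAT in which each possible clause is present with probability $1/2$.*

In these normalizations an error $\varepsilon n$ is measured on the scale of the optimum's advantage over a random solution. For bisection, for instance, it corresponds to order $\varepsilon n^{3/2}$ edges.

## 3 Samplers and their CVaR

A *sampler* is any procedure that receives $J$ and returns an element of $\mathcal X$. We denote its output distribution by $a(x|J)$ and assume only that it is measurable in $J$. QAOA with fixed angles is a sampler. So is a complete run of VQE on noisy hardware, including the training loop and any postprocessing.

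For $\alpha\in(0,1]$ define

$$\mathrm{CVaR}_\alpha(a,J)=\min\Big\{\sum_xw(x)H_J(x):\ \sum_xw(x)=1,\ \ 0\le w(x)\le\frac{a(x|J)}{\alpha}\Big\}.\tag{2}$$

The minimum is attained by filling the lowest energies first. Thus (2) is the mean of the lower $\alpha$-tail, with the atom at the quantile split if necessary. For $\alpha=1$ it is the expected energy.

If the ground states have total probability at least $\alpha$, then $\mathrm{CVaR}_\alpha(a,J)=E_0(J)$, as observed in [1]. Our main result is a robust converse.

## 4 Perturbed sampling

Let $\tau\in[0,1]$. A *$\tau$-perturbation* $J'$ of $J$ is defined as follows.

- For Gaussian couplings, $J'=(1-\tau)J+\sqrt{1-(1-\tau)^2}\,\xi$, where $\xi\sim\mathsf P$ is independent of $J$.
- For ±1 couplings, each sign is flipped independently with probability $\tau/2$.

Write $T_\tau F(J)=\mathbb E[F(J')\mid J]$. In both cases $\mathbb E[J'|J]=(1-\tau)J$, the pair $(J,J')$ is exchangeable when $J\sim\mathsf P$, and $T_\tau$ commutes with $\Gamma$. Moreover $T_\tau=T_{\tau'}T_{\tau'}$ when $(1-\tau')^2=1-\tau$.

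The *perturbed sampler* performs three steps on input $J$:

1. Draw a $\tau$-perturbation $J'$ and a uniformly random $g\in\Gamma$.
2. Run the original sampler on $gJ'$, obtaining $y$.
3. Return $g^{-1}y$.

We denote its output distribution by $a_\tau(x|J)$. The element $g$ can be omitted if the sampler is equivariant, that is, if $a(gx|gJ)=a(x|J)$. Random perturbations have been used before to turn exact optimizers into samplers [14]. Here they serve the opposite purpose.

**Theorem 4.1.** *For every $\kappa$ there is a constant $C$ with the following property. Consider a symmetric, $\kappa$-regular ensemble of size $n$. Let $\alpha\in(0,1]$ and $\varepsilon\in(0,1/10]$, and assume $\zeta\le\varepsilon^3n$. Suppose that a sampler satisfies*

$$\mathbb E_J\big[\mathrm{CVaR}_\alpha(a,J)-E_0(J)\big]\le\varepsilon n.\tag{3}$$

*Set $\tau=\varepsilon^{1/3}$. Then, with probability at least $1-Ce^{-\varepsilon^2n/C}$ over $J$, every $x\in\mathcal X$ with $H_J(x)\le E_0(J)+\varepsilon n$ satisfies*

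$$a_\tau(x|J)\ \ge\ \alpha\,\exp\!\big(-Cn\,\varepsilon^{1/6}\log(1/\varepsilon)\big).\tag{4}$$

*In particular, (4) holds for every ground state of the unperturbed instance.*

The theorem is non-asymptotic, so $\alpha$ and $\varepsilon$ may depend on $n$. Hypothesis (3) concerns only an average over instances. It allows the sampler to fail on any exponentially rare set, including the rare perturbations that would make a given solution the clear winner.

The theorem has a direct consequence for running times. Fix a classical randomized or a quantum model of computation, with unit-cost real arithmetic and Gaussian sampling if the couplings are Gaussian. For $\varepsilon>0$, let $c(\varepsilon)$ be the infimum of all $c\ge0$ for which some algorithm runs in time $O(e^{cn})$ and has expected error $\mathbb E[H_J(x)-E_0(J)]\le\varepsilon n$ for all large $n$. Define $c(0)$ in the same way, requiring an exact ground state with probability tending to one.

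**Corollary 4.2.** *Consider a sequence of symmetric, $\kappa$-regular ensembles with Gaussian or dense ±1 couplings. Suppose that $N$ is polynomial in $n$ and that elements of $\Gamma$ can be sampled in polynomial time. Then for $\varepsilon\le1/10$,*

$$c(\varepsilon)\le c(0)\le c(\varepsilon)+C\varepsilon^{1/6}\log(1/\varepsilon).$$

*In particular, $c(0)=\lim_{\varepsilon\to0}c(\varepsilon)$.*

Thus, if exact optimization of a $k$-spin model takes exponential time, so does approximation to some fixed accuracy. Likewise, the quantum exponent for exact optimization is below the classical one if and only if a gap bounded away from zero separates the two approximation exponents at all sufficiently small $\varepsilon$.

## 5 Analysis of perturbed sampling

The proof fixes a solution $x$ and studies the instances for which $x$ is good. We compare two distributions of $J$. One is conditioned on the sampler returning $x$, and the other on a low-temperature Gibbs sample being $x$. Hypothesis (3) makes them close in relative entropy. The second has a log-concave density with respect to $\mathsf P$, and this turns closeness in entropy into closeness under a small perturbation.

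From now on, $C$ denotes constants that depend only on $\kappa$. For $\lambda>0$ put

$$Z_\lambda(J)=\sum_xe^{-\lambda H_J(x)},\qquad G_\lambda(x|J)=\frac{e^{-\lambda H_J(x)}}{Z_\lambda(J)},\qquad W_\lambda=\log Z_\lambda+\lambda E_0,$$

and let $s(\lambda)=\mathbb EW_\lambda\ge0$. Then

$$-\log G_\lambda(x|J)=W_\lambda(J)+\lambda\big(H_J(x)-E_0(J)\big).\tag{5}$$

We use the standard concentration inequality for a convex $L$-Lipschitz function $F$, valid for both choices of $\mathsf P$ [20]:

$$\mathsf P(|F-\mathbb EF|>u)\le Ce^{-u^2/(CL^2)}.\tag{6}$$

The first lemma says that there are few solutions of low energy. It is proved in Appendix B.

**Lemma 5.1.** *In a $\kappa$-regular ensemble, $0\le-\mathbb EE_0\le2\kappa n$. If $\lambda\ge1$ and $\lambda^3\zeta\le n$, then $s(\lambda)\le Cn(1+\log\lambda)/\lambda$.*

The second lemma is the comparison step. It is proved in Appendix C.

**Lemma 5.2.** *Let $V:\mathbb R^N\to\mathbb R$ be smooth and convex, and suppose that $\mu=e^{-V}\mathsf P$ is a probability measure. For Gaussian couplings set $D=0$. For ±1 couplings assume $\partial_e^2V\le v_e$ everywhere, and set $D=\sum_ev_e^2$. Let $F$ take values in $[0,1]$ with $\mathbb E_{\mathsf P}F>0$, and let $\tau\in(0,1]$. Then for all probability measures $\pi$ and $\nu$ on the couplings,*

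$$\mathbb E_\pi[-\log T_\tau F]\le2\,\mathbb E_\nu[-\log T_\tau F]+\frac{32}{\tau}\Big(\mathrm{KL}(\pi\|\mu)+\mathrm{KL}(\nu\|\mu)+2D\Big).\tag{7}$$

### 5.1 Proof of Theorem 4.1

Set $\lambda=\varepsilon^{-1/2}$ and $\lambda'=\varepsilon^{-1/6}$. Lemma 5.1 applies to both values.

**Step 1: passing to the tail.** Let $w(\cdot|J)$ be the minimizer in (2), with ties broken in a fixed order. Define

$$f(x|J)=\frac1{|\Gamma|}\sum_{g\in\Gamma}w(gx|gJ),\qquad q(x|\cdot)=T_\tau f(x|\cdot).$$

Since $a\ge\alpha w$, we have $a_\tau\ge\alpha q$. It therefore suffices to bound $q$ from below.

Let $J\sim\mathsf P$ and $X\sim f(\cdot|J)$. The invariance of $\mathsf P$ and hypothesis (3) give

$$\mathbb E[H_J(X)-E_0(J)]\le\varepsilon n.\tag{8}$$

The kernels $f$, $q$ and $G_\lambda$ are equivariant. Since $\Gamma$ is transitive,

$$\nu_x=|\mathcal X|\,f(x|\cdot)\,\mathsf P\qquad\text{and}\qquad\mu_x=|\mathcal X|\,G_\lambda(x|\cdot)\,\mathsf P$$

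are probability measures for every $x$. For the same reason, $\mathbb E_{\nu_x}\Phi(J,x)=\mathbb E\,\Phi(J,X)$ for every $x$ and every $\Gamma$-invariant function $\Phi$.

**Step 2: the two measures are close.** Using $f\le1$, (5) and (8),

$$\mathrm{KL}(\nu_x\|\mu_x)=\mathbb E\log\frac{f(X|J)}{G_\lambda(X|J)}\le s(\lambda)+\sqrt\varepsilon\,n=:S.\tag{9}$$

By Lemma 5.1, $S\le Cn\sqrt\varepsilon\log(1/\varepsilon)$.

We can write $\mu_x=e^{-V}\mathsf P$ with

$$V(J)=\lambda\langle J,x\rangle+\log Z_\lambda(J)-\log|\mathcal X|.$$

This function is convex. Its second derivative $\partial_e^2V$ is $\lambda^2$ times the Gibbs variance of the $e$-th coordinate, so it is at most $\lambda^2b_e^2$. Hence Lemma 5.2 applies to $\mu_x$ with $D=\lambda^4\zeta\le\varepsilon n$.

**Step 3: the sampler reproduces its own output.** We claim that

$$\mathbb E_{\nu_x}[-\log q(x|\cdot)]\le s(\lambda')+\lambda'(\varepsilon+2\kappa\tau)n=:R.\tag{10}$$

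By Lemma 5.1, $R\le Cn\,\varepsilon^{1/6}\log(1/\varepsilon)$.

Choose $\tau'\in[0,\tau]$ with $(1-\tau')^2=1-\tau$. Let $M$ be a $\tau'$-perturbation of $J$, independent of $X$ given $J$. Put $r(x|\cdot)=T_{\tau'}f(x|\cdot)$. By exchangeability of $(J,M)$, the conditional law of $X$ given $M$ is $r(\cdot|M)$. By the semigroup property, $q(X|J)=\mathbb E[r(X|M)\mid J,X]$. Jensen's inequality and the nonnegativity of relative entropy now give

$$\mathbb E[-\log q(X|J)]\le\mathbb E[-\log r(X|M)]\le\mathbb E[-\log G_{\lambda'}(X|M)].$$

Since $M\sim\mathsf P$, the right side equals $s(\lambda')+\lambda'(\mathbb EH_M(X)-\mathbb EE_0)$ by (5). Finally, (8) and Lemma 5.1 give

$$\mathbb EH_M(X)=(1-\tau')\,\mathbb EH_J(X)\le\mathbb EE_0+2\kappa\tau n+\varepsilon n.$$

This proves (10).

**Step 4: transfer to the Gibbs measure.** Put

$$t=2S+2\sqrt\varepsilon\,n,\qquad\Lambda=2R+\frac{32}\tau\,(t+S+2\varepsilon n).$$

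Since $\sqrt\varepsilon/\tau=\varepsilon^{1/6}$, we have $\Lambda\le Cn\,\varepsilon^{1/6}\log(1/\varepsilon)$. Let

$$B_x=\{J:\ q(x|J)<e^{-\Lambda}\}.$$

Suppose that $\mu_x(B_x)\ge e^{-t}$. Then $\pi=\mu_x(\cdot\,|B_x)$ satisfies $\mathrm{KL}(\pi\|\mu_x)\le t$. Apply Lemma 5.2 with $F=f(x|\cdot)$ and $\nu=\nu_x$. By (9) and (10), it gives $\mathbb E_\pi[-\log q(x|\cdot)]\le\Lambda$, which contradicts the definition of $B_x$.

Thus $\mu_x(B_x)<e^{-t}$ for all $x$, and

$$\mathbb E_J\sum_xG_\lambda(x|J)\,\mathbf 1\{J\in B_x\}=\frac1{|\mathcal X|}\sum_x\mu_x(B_x)\le e^{-t}.$$

By Markov's inequality, the following holds with probability at least $1-e^{-t/2}\ge1-e^{-\sqrt\varepsilon n}$:

$$\text{every }x\text{ with }G_\lambda(x|J)\ge e^{-t/2}\text{ has }q(x|J)\ge e^{-\Lambda}.\tag{11}$$

**Step 5: all near-optimal solutions qualify.** The functions $\log Z_\lambda$ and $-\lambda E_0$ are convex and $\lambda\sqrt{\kappa n}$-Lipschitz. By (6), $W_\lambda\le s(\lambda)+\sqrt\varepsilon\,n$ with probability at least $1-Ce^{-\varepsilon^2n/C}$. On this event, (5) shows that every $x$ with $H_J(x)\le E_0(J)+\varepsilon n$ satisfies

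$$-\log G_\lambda(x|J)\le s(\lambda)+2\sqrt\varepsilon\,n=t/2.$$

Together with (11) and $a_\tau\ge\alpha q$, this proves (4). ∎

### 5.2 Proof of Corollary 4.2

By Lemma 5.1, (6) and the symmetry $J\mapsto-J$, the range $\max_xH_J(x)-E_0(J)$ has second moment $O(n^2)$. By Cauchy–Schwarz, an algorithm that is exact with probability tending to one has expected error $o(n)$. Hence $c(\varepsilon)\le c(0)$.

Conversely, apply Theorem 4.1 with $\alpha=1$ to an algorithm with expected error at most $\varepsilon n$. Run the perturbed sampler $\lceil n\exp(Cn\,\varepsilon^{1/6}\log(1/\varepsilon))\rceil$ times, and keep the output of least energy for the original instance. It is a ground state with probability tending to one. ∎

## 6 Limits of the method

The perturbation cannot be omitted. On the Gaussian SK model, consider the equivariant sampler that returns the ground state with one uniformly random spin flipped. Its expected error is $4|\mathbb EE_0|/n=O(1)$, and for $n\ge3$ its ground-state probability is zero.

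The density assumption for ±1 couplings cannot be omitted either.

**Proposition 6.1.** *For every $\varepsilon\in(0,1/10]$ there are symmetric, $1$-regular quadratic ensembles with ±1 couplings, and a sampler satisfying (3) with $\alpha=1$, with the following property. With probability tending to one, the unique ground state $x^*$ has $a_\tau(x^*|J)\le4^{-n/7}$ for every $\tau$.*

*Proof.* Take the spin glass on $n/3$ disjoint triangles whose first, second and third edges have weights $1$, $1$ and $1-\varepsilon$. The signs on the first two edges of each triangle label the solutions, which gives (1) with $\kappa=1$.

On an unfrustrated triangle the sampler satisfies all edges. On a frustrated triangle it violates only the first edge, whereas the ground state violates only the third. The sampler is equivariant, and its error is at most $2\varepsilon n/3$.

Let $u=\tau/2$. On a frustrated triangle, the perturbed sampler agrees with the ground state exactly when the third coupling is flipped and the second is not. This has probability $u(1-u)\le1/4$, independently for different triangles. With probability tending to one, at least $n/7$ triangles are frustrated. ∎

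Finally, the power of $\varepsilon$ in (4) is optimal, whatever strength of perturbation is chosen.

**Proposition 6.2.** *There is an absolute constant $c>0$ and a sequence of symmetric, $1$-regular Gaussian ensembles with the following property. For each fixed $\varepsilon\in(0,1/10]$, some sampler satisfies (3) with $\alpha=1$, and yet, for every sequence $\tau=\tau_n$, its perturbed version has ground-state probability at most $\exp(-c\,\varepsilon^{1/6}n)$ with probability tending to one.*

The proof is in Appendix D. Its instances contain additional couplings that the sampler reads but the cost ignores. A better power may therefore hold for particular models.

## 7 On the ground-state probability of QAOA

For the SK model, let

$$\hat H_J=\frac1{\sqrt n}\sum_{i<j}J_{ij}\,\sigma_Z^i\sigma_Z^j,\qquad|\psi_J(\beta,\gamma)\rangle=\prod_{l=1}^p\Big(e^{-i\beta_l\sum_j\sigma_X^j}\,e^{-i\gamma_l\hat H_J}\Big)|+\rangle^{\otimes n},$$

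where the factor $l=1$ acts first. We use three results from the literature.

- For fixed $p,\beta,\gamma$, the limit of $\frac1n\mathbb E\langle\psi_J|\hat H_J|\psi_J\rangle$ exists and is the same for Gaussian and ±1 couplings [4].
- The limit $-P_*$ of $\frac1n\mathbb EE_0$ is the same for both laws [21].
- For every $\varepsilon>0$ there are a finite depth and angles, independent of $n$ and $J$, for which the first limit is at most $-P_*+\varepsilon$. This is the main theorem of the preprint [5], after the change of sign from maximization to minimization.

These results concern only expected energies. Theorem 4.1 converts them into a statement about the exact optimum.

**Theorem 7.1.** *For every $\delta>0$ there are a depth $p$, angles $\beta,\gamma\in\mathbb R^p$ and a strength $\tau\in(0,\delta]$, all independent of $n$ and of the instance, such that the following holds for the SK model with Gaussian or ±1 couplings. With probability $1-e^{-\Omega(n)}$ over $J$, every ground state $z^*\in\{\pm1\}^n$ of $\hat H_J$ satisfies*

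$$\mathbb E_{J'}\,\big|\langle z^*|\psi_{J'}(\beta,\gamma)\rangle\big|^2\ \ge\ e^{-\delta n},$$

*where $J'$ is a $\tau$-perturbation of $J$.*

*Proof.* Choose $\varepsilon\le1/10$ with $\varepsilon^{1/3}\le\delta$ and $C\varepsilon^{1/6}\log(1/\varepsilon)\le\delta/2$. Choose a depth and angles whose limiting energy is at most $-P_*+\varepsilon/2$. For large $n$, hypothesis (3) holds with $\alpha=1$, and $\zeta\le1/2\le\varepsilon^3n$.

A gauge transformation conjugates $\hat H_J$ by a product of $\sigma_X$ operators. This product commutes with the mixer and fixes the initial state, so QAOA is equivariant. Theorem 4.1 therefore gives probability at least $e^{-\delta n/2}$ to the pair $\pm z^*$. The two strings are equally likely, and $\frac12e^{-\delta n/2}\ge e^{-\delta n}$ for large $n$. ∎

This qualifies the flatness picture proposed in [1]. At a given depth, the ground-state probability may well be exponentially small. With perturbed couplings, however, no positive decay rate persists over all constant depths, although the number of tuned parameters never grows with $n$. The perturbed circuit has the same gates as ordinary QAOA, with slightly randomized two-qubit rotation angles.

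Theorem 7.1 is not a quantum speedup. Montanari's classical algorithm [6], whose hypothesis was proved by Lopatto [7], also satisfies (3) on the Gaussian SK model for every fixed $\varepsilon$. Theorem 4.1 applies to it equally.

## 8 Conclusions

On symmetric, regular random problems with Gaussian or dense ±1 couplings, a nearly optimal $\mathrm{CVaR}_\alpha$ guarantees ground-state probability $\alpha e^{-\delta n}$ after perturbation, where $\delta$ tends to zero with the error per variable. An energy average thus bounds a probability that is usually too small to measure, and the running-time exponents of approximation converge to that of exact optimization.

We have not optimized the constants, and the bounds do not predict performance at present hardware sizes. Three questions remain open: whether QAOA satisfies Theorem 7.1 without perturbation, what the best power of $\varepsilon$ is for quadratic problems, and whether a version of Theorem 4.1 holds for unweighted sparse random constraint satisfaction problems.

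## Appendix A: Proof of Proposition 2.1

Suppose that solutions have distinct labels of at most $n$ bits, and let $d$ be the Hamming distance between labels. Then for $u\ge0$,

$$\sum_{x'}e^{-u\,d(x,x')}\le(1+e^{-u})^n\le\exp(ne^{-u}).\tag{12}$$

Multiplying all vectors by a factor bounded above and below by positive constants changes only $\kappa$.

**Items 1 and 2.** For a hypergraph with $m$ hyperedges, let $x_A=\sqrt{n/m}\,\prod_{i\in A}z_i$ for each hyperedge $A$. Then $\|x\|^2=n$, and spin flips act transitively by diagonal sign matrices.

Choose a set $\mathcal B$ of hyperedges forming a basis of their span over $\mathbb F_2$. It has at most $n$ elements, and the signs of $(x_A)_{A\in\mathcal B}$ determine $x$. Let $d_{\mathcal B}$ be the corresponding Hamming distance. If $m\le\kappa n$, then $\|x-x'\|^2\ge4d_{\mathcal B}/\kappa$, and (12) gives (1).

For the complete $k$-uniform hypergraph, let $\sigma$ be a uniformly random permutation of the vertices. Each hyperedge belongs to the basis $\sigma\mathcal B$ with probability at most $n/m$. Hence $\|x-x'\|^2\ge4\,\mathbb E_\sigma d_{\sigma\mathcal B}$. Jensen's inequality and (12) give (1) with $\kappa=1$. For ±1 couplings, $\zeta=n^2/m=O(1)$. The SK normalization of Section 2 differs from this one by a bounded factor.

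**Item 3.** For $y\in\{0,1\}^n$ with prescribed $\sum_iy_i$, let $x=\big((y_i)_i,(y_iy_j/\sqrt n)_{i<j}\big)$. Permutations of the variables act transitively. We have $\|x\|^2\le2n$ and $\|x-x'\|^2\ge d(y,y')$, so (12) applies.

**Item 4.** For even $n$, restrict the SK vectors to balanced $z$, and let $J_{ij}=1$ indicate an edge. The energy equals a term independent of $z$ minus $4/\sqrt n$ times the size of the cut. Vertex permutations act transitively. Condition (1) and the bound on $\zeta$ pass to subsets.

**Item 5.** Index the coordinates by the $8\binom n3$ clauses, and let $J_e=1$ indicate that clause $e$ is present. Put $x_e=1/n$ if the assignment violates $e$, and $x_e=0$ otherwise. The number of violated clauses is $\frac12\binom n3+\frac n2H_J(x)$. Negating variables permutes the coordinates and acts transitively.

We have $\|x\|^2\le n$ and $\zeta\le2/n$. Two assignments at Hamming distance $d$ differ on at least a fraction $d/n$ of the triples. Hence $\|x-x'\|^2\ge2d\binom n3/n^3\ge d/14$ for $n\ge3$, and (12) applies. ∎

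## Appendix B: Proof of Lemma 5.1

Each $H_J(x)$ is centered and sub-Gaussian with variance proxy $\kappa n$. Hence

$$0\le-\mathbb EE_0\le\sqrt{2\kappa n\log|\mathcal X|}\le2\kappa n.$$

Let $m_e(J)$ and $\mathrm{Var}_e(J)$ be the mean and variance of $x_e$ under $G_\lambda(\cdot|J)$. Then $\partial_em_e=-\lambda\mathrm{Var}_e$, and

$$\sum_e\mathbb E[-J_em_e]\le-\mathbb EE_0\le2\kappa n.\tag{13}$$

For Gaussian couplings, integration by parts gives $\mathbb E[-J_em_e]=\lambda\,\mathbb E\mathrm{Var}_e$.

For ±1 couplings,

$$\mathbb E[-J_em_e]=\frac\lambda2\,\mathbb E\int_{-1}^1\mathrm{Var}_e\big|_{J_e=u}\,du\ \ge\ \lambda e^{-4\lambda b_e}\,\mathbb E\mathrm{Var}_e.$$

Indeed, moving $J_e$ within $[-1,1]$ changes each Gibbs probability by a factor of at most $e^{4\lambda b_e}$. The same then holds for the variance, which is the minimum mean square deviation from a constant. We use this bound when $\lambda b_e\le1$. When $\lambda b_e>1$ we use $\mathrm{Var}_e\le b_e^2\le\lambda^2b_e^4$.

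All terms of the sum in (13) are nonnegative, so in both cases

$$\sum_e\mathbb E\mathrm{Var}_e\le\frac{2e^4\kappa n}{\lambda}+\lambda^2\zeta\le\frac{Cn}\lambda.\tag{14}$$

By (5), $W_\lambda=\min_x(-\log G_\lambda(x|J))$, so $W_\lambda$ is at most the Shannon entropy of $G_\lambda(\cdot|J)$. Fix $x$, and bound this entropy by the cross-entropy against the distribution proportional to $e^{-t\|x-x'\|^2}$. By (1),

$$W_\lambda\le t\sum_{x'}G_\lambda(x'|J)\,\|x-x'\|^2+\kappa ne^{-t/\kappa}.$$

Averaging over $x\sim G_\lambda(\cdot|J)$ turns the first term into $2t\sum_e\mathrm{Var}_e$. Take $t=\kappa\log\lambda$, average over $J$, and apply (14). ∎

## Appendix C: Proof of Lemma 5.2

The lemma is related to reverse hypercontractivity [19]. Its Gaussian case combines Wang's Harnack inequality [15] with a transportation inequality. The ±1 case uses Marton's sequential coupling [17] and a midpoint argument in the spirit of discrete displacement convexity [18].

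We may assume that both relative entropies are finite. Note that $0<T_\tau F\le1$.

### Gaussian couplings

Put $\rho=1-\tau$, and fix $y,j\in\mathbb R^N$. The density of the perturbation of $j$ with respect to that of $y$ has second moment $\exp\big(\rho^2\|y-j\|^2/(1-\rho^2)\big)$. Since $F^2\le F$ and $1-\rho^2\ge\tau$, Cauchy–Schwarz gives

$$T_\tau F(j)^2\le T_\tau F(y)\,e^{\|y-j\|^2/\tau}.\tag{15}$$

A probability measure $\mu$ with a log-concave density with respect to the standard Gaussian satisfies $\mathcal W_2(\cdot,\mu)^2\le2\,\mathrm{KL}(\cdot\|\mu)$, where $\mathcal W_2$ is the quadratic Wasserstein distance [16]. By the triangle inequality, there is a coupling of $Y\sim\pi$ and $J\sim\nu$ with

$$\mathbb E\|Y-J\|^2\le4\big(\mathrm{KL}(\pi\|\mu)+\mathrm{KL}(\nu\|\mu)\big).$$

Taking logarithms in (15) and averaging over this coupling proves (7).

### ±1 couplings

**The coupling.** Draw $Y\sim\pi$, and construct $J$ one coordinate at a time. Let $\pi_e$ be the conditional law of coordinate $e$ under $\pi$, given that the earlier coordinates equal $Y_{<e}$. Define $\nu_e$ in the same way from $\nu$ and $J_{<e}$. Set $J_e=-Y_e$ with probability

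$$\omega_e=\frac{(\pi_e(Y_e)-\nu_e(Y_e))_+}{\pi_e(Y_e)},$$

and $J_e=Y_e$ otherwise. Given $(Y_{<e},J_{<e})$, the variables $Y_e$ and $J_e$ have laws $\pi_e$ and $\nu_e$. In particular, $J\sim\nu$.

We first show that

$$\Omega:=\mathbb E\sum_e\omega_e^2\le8\big(\mathrm{KL}(\pi\|\mu)+\mathrm{KL}(\nu\|\mu)+2D\big).\tag{16}$$

Let $U_e$ equal $Y_e$ or $J_e$ according to independent fair coins, and let $\chi$ be the law of $U$. Given the earlier coordinates of $Y$, $J$ and $U$, the law of $U_e$ is $\chi_e=(\pi_e+\nu_e)/2$. The chain rule and the convexity of relative entropy give

$$\mathrm{KL}(\chi\|\mathsf P)\le\tfrac12\mathrm{KL}(\pi\|\mathsf P)+\tfrac12\mathrm{KL}(\nu\|\mathsf P)-\sum_e\mathbb E\,I_e,\tag{17}$$

where $I_e=\frac12\mathrm{KL}(\pi_e\|\chi_e)+\frac12\mathrm{KL}(\nu_e\|\chi_e)$. The inequality $(1+u)\log(1+u)+(1-u)\log(1-u)\ge u^2$ yields

$$I_e\ge\frac14\sum_{y=\pm1}\frac{(\pi_e(y)-\nu_e(y))^2}{\pi_e(y)+\nu_e(y)}\ge\frac18\sum_{y=\pm1}\frac{(\pi_e(y)-\nu_e(y))_+^2}{\pi_e(y)}=\frac18\,\mathbb E[\omega_e^2\mid Y_{<e},J_{<e}],$$

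with $0/0=0$. Thus the last sum in (17) is at least $\Omega/8$.

Given $Y$ and $J$, the vector $U$ is obtained from $(Y+J)/2$ by adding an independent random sign in each coordinate where $Y_e\ne J_e$. Adding the sign in coordinate $e$ raises the expectation of $V$ by at most $v_e/2$. By convexity of $V$,

$$\mathbb E_\chi V\le\tfrac12\mathbb E_\pi V+\tfrac12\mathbb E_\nu V+\tfrac12\sum_ev_e\,\mathbb E\omega_e\le\tfrac12\mathbb E_\pi V+\tfrac12\mathbb E_\nu V+D+\frac\Omega{16}.\tag{18}$$

The last step uses $v\omega/2\le v^2+\omega^2/16$.

Now add (17) and (18). Since $\mathrm{KL}(\chi\|\mu)=\mathrm{KL}(\chi\|\mathsf P)+\mathbb E_\chi V$, and likewise for $\pi$ and $\nu$, we obtain

$$0\le\mathrm{KL}(\chi\|\mu)\le\tfrac12\mathrm{KL}(\pi\|\mu)+\tfrac12\mathrm{KL}(\nu\|\mu)+D-\frac\Omega{16}.$$

This is (16).

**The perturbation hides the coupling.** Condition on the whole vector $Y$. Generate $J$ as above, together with a $\tau$-perturbation $J'$ of $J$, one coordinate at a time. Let $\mathcal F_e$ denote the history $(Y,J_{<e},J'_{<e})$, which determines $\omega_e$.

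Put $u=\tau/2$. Given $\mathcal F_e$, the event $J'_e\ne Y_e$ has probability $u+(1-2u)\omega_e$, which lies in $[u,1-u]$. For a direct perturbation of $Y$, this event would have probability $u$. Let $L_e$ be the ratio of the first law to the second, evaluated at $J'_e$, and put $L=\prod_eL_e$.

The ratio $L$ has two properties. First,

$$\mathbb E[F(J')/L\mid Y]=T_\tau F(Y).\tag{19}$$

To see this, factor the probability of step $e$ into the law of $J'_e$ given $\mathcal F_e$ and the law of $J_e$ given $(\mathcal F_e,J'_e)$. Division by $L_e$ replaces the first factor by the perturbation law of $Y_e$. Summing over $J_N,\dots,J_1$, in this order, removes the second factors.

Second,

$$\mathbb E[L_e\mid\mathcal F_e]=1+\frac{(1-2u)^2\omega_e^2}{u(1-u)}\le e^{4\omega_e^2/\tau}.$$

With $\Xi=\frac4\tau\sum_e\omega_e^2$, successive conditioning gives $\mathbb E[Le^{-\Xi}\mid Y]\le1$. By Cauchy–Schwarz, (19) and $F\le1$,

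$$\mathbb E\big[F(J')e^{-\Xi/2}\mid Y\big]^2\le\mathbb E[F(J')/L\mid Y]\;\mathbb E[Le^{-\Xi}\mid Y]\le T_\tau F(Y).$$

Since $\Xi$ is a function of $(Y,J)$, we may replace $F(J')$ by $T_\tau F(J)$ on the left. Jensen's inequality then gives

$$-\log T_\tau F(Y)\le\mathbb E\big[-2\log T_\tau F(J)+\Xi\mid Y\big].$$

Averaging over $Y$ and applying (16) proves (7). ∎

## Appendix D: Proof of Proposition 6.2

The couplings are $(h_i)_{i\le n}$ and $(K_y)_{y\in\{\pm1\}^n}$. The solution $z\in\{\pm1\}^n$ has vector $(z,0)$, so its energy is $\sum_ih_iz_i$. A spin flip changes the signs of the corresponding $h_i$ and flips the same coordinates of the index $y$. The ensemble is symmetric, and it is $1$-regular by (12). Its ground state is $z^*=-\mathrm{sign}(h)$.

Let $m=\lfloor\sqrt\varepsilon\,n/3\rfloor$, and let $I$ index the $m$ smallest values of $|h_i|$. Among the $2^m$ strings that agree with $-\mathrm{sign}(h)$ outside $I$, the sampler returns the string $z$ with the largest $K_z$. This rule is almost surely equivariant.

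The variable $|h_i|$ is stochastically dominated by an exponential variable of mean $\sqrt{\pi/2}$. For $j\le n/2$, its $j$-th smallest value therefore has mean at most $3j/n$. The expected error is at most

$$2\,\mathbb E\sum_{i\in I}|h_i|\le6m^2/n\le\varepsilon n.$$

Let $(h',K')$ be a $\tau$-perturbation, and put $\eta^2=1-(1-\tau)^2\in[\tau,2\tau]$.

*Case $\tau\ge\varepsilon^{1/3}$.* Over the joint law of $(h,h')$, each sign changes independently with probability $\arccos(1-\tau)/\pi\ge\eta/\pi\ge\varepsilon^{1/6}/\pi$. The sampler can return $z^*$ only if at most $m$ signs change. Since $\varepsilon\le1/10$, this is at most half the expected number of changes. By the Chernoff bound, the mean ground-state probability is at most $\exp(-\varepsilon^{1/6}n/(8\pi))$. Markov's inequality gives the claim.

*Case $\tau<\varepsilon^{1/3}$.* If the sampler returns $z^*$, then either $K'_{z^*}\ge\sqrt m$ or all $2^m$ candidates have $K'_z<\sqrt m$.

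The candidates depend only on $h'$, and $\log2>1/2$. Hence the second event has overall probability at most $e^{-n}$ for large $n$. By Markov's inequality, its conditional probability given $(h,K)$ is at most $e^{-n/2}$ with probability tending to one.

Also with probability tending to one, $K_{z^*}\le\sqrt m/2$. The first event is then impossible if $\tau=0$. Otherwise its conditional probability is at most

$$\exp\!\big(-m/(8\eta^2)\big)\le\exp\!\big(-m/(16\varepsilon^{1/3})\big)\le\exp\!\big(-\varepsilon^{1/6}n/50\big)$$

for large $n$. Adding the two bounds completes the proof. ∎
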